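# Gibbs sampling for hidden Markov chains: The price of avoiding the forward–backward recursion

Claude

*Autonomous unpublished manuscript*

*Abstract:* We quantify the geometric convergence of the single-site Gibbs sampler for a finite hidden Markov chain of order $r$, with unknown parameters, positive emission densities and Dirichlet priors on the transitions. For every sample of size $n$, its $L^2$ contraction gap lies between $c\,n^{-2r}\gamma$ and $2\gamma$. Here $\gamma$ is the spectral gap of forward–backward data augmentation, and $c$ depends only on the order, the number of states and the Dirichlet parameters. For first-order chains the factor $n^2$ cannot be improved. For higher orders and at least three states, $n^{2r}$ is optimal up to a factor $\log n$.

*AMS 2020 Subject Classifications:* 62M05, 62F15, 60J22.

*Keywords:* Gibbs sampling; data augmentation; higher-order Markov chain; spectral gap; Poincaré inequality.

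## 1. Introduction

Hidden Markov chains are a standard description of data that switch among finitely many regimes, as in speech (Rabiner, 1989) or DNA sequences (Churchill, 1989). In the model of order $r$, unobserved labels $z_i\in\{1,\dots,K\}$ and conditionally independent observations $y_i$, $i\le n$, satisfy

$$P(z_i=k\mid z_1,\dots,z_{i-1})=p_{(z_{i-r},\dots,z_{i-1}),k},\qquad y_i\mid z\sim f(y\mid\xi_{z_i}). \tag{1.1}$$

The parameter $\theta=(\xi,\boldsymbol P)$ collects the $\xi_k$'s and the transition probabilities.

Two Gibbs samplers are commonly used for the posterior distribution, and both simulate $\theta$ given $z$. Robert, Celeux and Diebolt (1993) then update the labels one at a time, which avoids the forward–backward recursion. *Data augmentation* uses this recursion to simulate all the labels at once (Chib, 1996), and is generally expected to mix faster (Scott, 2002). For $r=1$, Robert, Celeux and Diebolt proved that the law of $\theta$ after $m$ steps of their sampler is within $C\rho^m$ of the posterior, for some $C$ and $\rho<1$. Their constants come from the finiteness of the label space, and their dependence on $n$ and on the data is left open.

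Later quantitative results do not settle this point. Singh, Lindsten and Moulines (2017) obtain rates independent of $n$ for a known parameter and sufficiently overlapping blocks. Ascolani and Zanella (2024) and Ascolani, Roberts and Zanella (2024) treat unknown parameters in large samples, for conditionally independent latent variables. Andrieu, Lee and Vihola (2018) compare a hybrid sampler with data augmentation through the infimum over $\theta$ of the gap of the inner step. This infimum is not controlled here, since a Dirichlet prior lets the transition probabilities approach zero. For reversible inner steps, Qin, Ju and Wang (2025) replace it by an additive error. That error must be made smaller than the gap $\gamma$ of data augmentation, so the loss depends on $\gamma$. This matters, because gaps in related models can be exponentially small (Woodard and Rosenthal, 2013).

We show that, under Dirichlet priors and for positive emission densities, the loss is at most an explicit multiple of $n^{2r}$, whatever the data, the emission prior and the size of $\gamma$. The same factor bounds the loss in asymptotic variance. We also show that the order $n^2$ is attained when $r=1$, and that $n^{2r}/\log n$ is attained when $r\ge2$ and $K\ge3$.

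The upper bound rests on a Poincaré inequality for interactions of range $r$, uniform in the data, and on a monotonicity argument that discards transition probabilities much smaller than $1/n$. The proof of the inequality combines a martingale decomposition, as in Lu and Yau (1993), with the spliced sequences used in canonical path bounds (see Berger et al., 2005). We pass to ordered sweeps by the argument of Anshu, Arad and Vidick (2016); see also Blanca and Rafid (2026). The transfer from $z$ to $\theta$ is the duality principle used by Robert, Celeux and Diebolt.

## 2. Convergence rates

Let $K\ge2$ and $n>r\ge1$. We fix $z_1=\dots=z_r=1$ and denote the set of label sequences by $\mathscr Z$. The rows $(p_{v,1},\dots,p_{v,K})$, $v\in\{1,\dots,K\}^r$, have independent priors $\mathscr D(\alpha_{v,1},\dots,\alpha_{v,K})$. Put

$$A_v=\sum_k\alpha_{v,k},\qquad A=\max_vA_v,\qquad \alpha=\min_{v,k}\alpha_{v,k},\qquad p_{\min}=\min_{v,k}p_{v,k}.$$

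The vector $\xi$ has an arbitrary proper prior and is independent of $\boldsymbol P$. We assume that $f(y_i\mid\xi_k)>0$ and that the posterior is proper. The complete likelihood is

$$\ell(\theta,z)=\prod_{i=r+1}^np_{(z_{i-r},\dots,z_{i-1}),z_i}\prod_{i=1}^nf(y_i\mid\xi_{z_i}). \tag{2.1}$$

We write $g(z)=g(z\mid y)$ for the marginal posterior of the labels, and $\mathbb E_\theta$, $\operatorname{Var}_\theta$ for moments under $g(z\mid y,\theta)$.

The single-site sampler draws $\theta^{(m+1)}$ from $\pi(\theta\mid y,z^{(m)})$. It then obtains $z^{(m+1)}$ by simulating $z_{r+1},\dots,z_n$ in turn from their full conditionals. Let $S_\theta$ be the kernel of this sweep. The label chains of the single-site sampler and of data augmentation have kernels

$$Tu(z)=\int S_\theta u(z)\,\pi(\mathrm d\theta\mid y,z),\qquad T_0u(z)=\int\mathbb E_\theta[u]\,\pi(\mathrm d\theta\mid y,z).$$

Both preserve $g$. In $L^2(g)$, the operator $T_0$ is self-adjoint and positive semidefinite, and

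$$\langle u,(I-T_0)u\rangle=\int\operatorname{Var}_\theta(u)\,\pi(\mathrm d\theta\mid y). \tag{2.2}$$

With $u$ ranging over the centred functions of norm one, define

$$\gamma=\min_u\langle u,(I-T_0)u\rangle,\qquad \rho=\max_u\|Tu\|.$$

We call $1-\rho$ the $L^2$ contraction gap. We have $\gamma>0$, because $T_0$ has positive entries. The number $1-\gamma$ is the convergence rate of data augmentation, and also the squared maximal posterior correlation between $\theta$ and $z$ (Liu, Wong and Kong, 1994).

Let $\pi^m$ be the law of $\theta^{(m)}$ and $g^0$ the law of $z^{(0)}$. Set

$$\chi=\Big(\sum_z\frac{g^0(z)^2}{g(z)}-1\Big)^{1/2}\le\chi_*=\big(\min_zg(z)\big)^{-1/2},$$

and

$$\kappa(\varepsilon)=\frac{\varepsilon^{2r}}{37r^4K^r},\qquad \varepsilon_n=\frac{\alpha}{\mathrm e\,(2K^{r+1})^{1/\alpha}(n+A)},\qquad \lambda_n=\frac{\kappa(\varepsilon_n)}4 .$$

Thus $\lambda_n$ is of order $n^{-2r}$. It depends neither on the data nor on the emission model.

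**Theorem 1.** *Under the above assumptions, the following hold for every sample and every initial law.*

(i) *The contraction gap satisfies*

$$\lambda_n\gamma\le1-\rho\le2\gamma. \tag{2.3}$$

(ii) *For all $m\ge0$,*

$$\|\pi^{m+1}-\pi(\cdot\mid y)\|_1\le\chi\rho^m\le\chi_*(1-\lambda_n\gamma)^m. \tag{2.4}$$

*If $h$ is integrable under the posterior and $\bar h(z)=\mathbb E^\pi[h(\theta)\mid y,z]$, then*

$$\big|\mathbb E^{\pi^{m+1}}[h]-\mathbb E^\pi[h\mid y]\big|\le\chi\rho^m\operatorname{Var}_g(\bar h)^{1/2}.$$

(iii) *The $\phi$-mixing coefficients of $(\theta^{(m)})$ satisfy $\phi(m)\le\chi_*\rho^{m-1}$ for $m\ge1$.*

(iv) *For every $0<\varepsilon<1$,*

$$\|\pi^{m+1}-\pi(\cdot\mid y)\|_1^2\le\chi^2\Big\{(1-\kappa(\varepsilon)\gamma)^m+\frac{\pi(p_{\min}<\varepsilon\mid y)}{\gamma}\Big\}.$$

**Proof.** (i) We proceed in four steps. In the first two, $\theta$ is fixed with $p_{\min}\ge\varepsilon$, and norms are taken under $\nu=g(\cdot\mid y,\theta)$. For $r<j\le n$, let $\Pi_j$ be the conditional expectation given all labels except $z_j$, and let $D_j=I-\Pi_j$.

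*Step 1: a Poincaré inequality.* We show that

$$\operatorname{Var}_\theta(u)\le36r^2K^r\varepsilon^{-2r}\,\mathscr E,\qquad\text{where }\ \mathscr E=\sum_j\|D_ju\|^2. \tag{2.5}$$

Let $X,X'$ be independent with law $\nu$, and let $\mathscr F_j$ be generated by their first $j$ coordinates. Put $X^j=(X_{\le j},X'_{>j})$, so that $X^r=X'$ and $X^n=X$. Define

$$G_j=\mathbb E[u(X)-u(X^j)\mid\mathscr F_j],\qquad H_j=\mathbb E[u(X)-u(X^{j-1})\mid\mathscr F_j],\qquad \Delta_j=H_j-G_{j-1}.$$

Then $G_r=G_n=0$ and $\mathbb E[\Delta_j\mid\mathscr F_{j-1}]=0$. Therefore

$$V:=\sum_j\mathbb E\Delta_j^2=\sum_j\mathbb E(H_j^2-G_j^2). \tag{2.6}$$

Given $\mathscr F_{j-1}$, the variable $\Delta_j$ is the difference of two independent centred terms. The first is the increment $\mathbb E[u(X)\mid X_{\le j}]-\mathbb E[u(X)\mid X_{<j}]$, and the second is a function of $X'_j$. Hence $V\ge\operatorname{Var}_\theta(u)$, and it suffices to bound $V$.

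Write $M=\varepsilon^{-2r}$ and

$$Q_j=\max_s\frac{\nu(z_{>j}=s\mid z_{\le j}=X'_{\le j})}{\nu(z_{>j}=s\mid z_{\le j}=X_{\le j})},\qquad Q_n=1.$$

At most $r$ factors of (2.1) involve both $z_{\le j}$ and $z_{>j}$. So the ratio above is a quantity independent of $s$ times a number in $[\varepsilon^r,\varepsilon^{-r}]$. It therefore lies in $[Q_j/M,Q_j]$ for every $s$. As its minimum is at most one, $Q_j\le M$.

Let $a_j=\mathbb E[D_ju(X^{j-1})\mid\mathscr F_j]$ and $b_j=\mathbb E[D_ju(X^j)\mid\mathscr F_j]$. Jensen's inequality and the upper bound on the ratio give

$$\mathbb E[a_j^2/Q_{j-1}]\le\|D_ju\|^2,\qquad\mathbb E[b_j^2/Q_j]\le\|D_ju\|^2. \tag{2.7}$$

The sequences $X^{j-1}$ and $X^j$ agree outside site $j$, so $H_j+a_j=G_j+b_j$. Squaring this identity yields

$$H_j^2-G_j^2\le2|G_{j-1}a_j|+2|\Delta_ja_j|+2|G_jb_j|+b_j^2. \tag{2.8}$$

A large $Q_j$ weakens (2.7), but it also makes the two copies likely to meet. For $j<n$, let $j'=\min(j+r,n)$, and let $C_j$ be the event that $X_i=X'_i$ for $j<i\le j'$. The lower bound on the ratio gives

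$$P(C_j\mid\mathscr F_j)\ge\frac{Q_j}M\sum_s\nu\big((z_{j+1},\dots,z_{j'})=s\mid z_{\le j}=X_{\le j}\big)^2\ge\frac{Q_j}{MK^r}.$$

On $C_j$ we have $G_i=H_i$ for $j<i\le j'$. We also have $G_{j'}=0$, because either $j'=n$ or the two futures have the same conditional law. Thus $G_j=-\sum_{j<i\le j'}\Delta_i$ on $C_j$, and

$$\sum_j\mathbb E[Q_jG_j^2]\le MK^r\sum_{j<n}\mathbb E[G_j^2\,\mathbb I_{C_j}]\le r^2K^rMV. \tag{2.9}$$

Insert (2.8) in (2.6), and apply the Cauchy–Schwarz inequality with (2.7), (2.9) and $Q_j\le M$. We obtain

$$V\le(4rK^{r/2}+2)\sqrt{VM\mathscr E}+M\mathscr E.$$

Since $rK^{r/2}\ge\sqrt2$, this implies $V\le36r^2K^rM\mathscr E$, which proves (2.5).

*Step 2: one sweep.* Put $u_{n+1}=u$ and $u_i=\Pi_iu_{i+1}$, so that $S_\theta u=u_{r+1}$. We have $D_ju_j=0$, and $D_j$ commutes with $\Pi_i$ when $|i-j|>r$. Hence

$$\|D_jS_\theta u\|\le\sum_{i>r,\ j-r\le i<j}\|u_i-u_{i+1}\|.$$

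By orthogonality, $\sum_i\|u_i-u_{i+1}\|^2=\|u\|^2-\|S_\theta u\|^2$. Call this quantity $d$. Then $\sum_j\|D_jS_\theta u\|^2\le r^2d$, and (2.5) gives $\operatorname{Var}_\theta(S_\theta u)\le36r^4K^rMd$. Since $\operatorname{Var}_\theta(u)=\operatorname{Var}_\theta(S_\theta u)+d$, we get

$$\mathbb E_\theta[u^2]-\mathbb E_\theta[(S_\theta u)^2]\ge\kappa(\varepsilon)\operatorname{Var}_\theta(u). \tag{2.10}$$

*Step 3: small transition probabilities.* We show that every $u$ satisfies

$$\int_{\{p_{\min}\ge\varepsilon_n\}}\operatorname{Var}_\theta(u)\,\pi(\mathrm d\theta\mid y)\ge\frac12\int\operatorname{Var}_\theta(u)\,\pi(\mathrm d\theta\mid y). \tag{2.11}$$

We may assume that $u$ is not constant. Let $\mu$ be the probability measure proportional to $\operatorname{Var}_\theta(u)\,\pi(\mathrm d\theta\mid y)$. Its density with respect to the prior is proportional to

$$\Psi(\theta)=\min_{t\in\mathbb R}\sum_z\ell(\theta,z)(u(z)-t)^2.$$

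Fix one entry $p=p_{v,k}$, and let $a=\alpha_{v,k}$. Under the prior, $p$ is $\mathrm{Beta}(a,A_v-a)$. It is independent of $\xi$, the other rows and the proportions $p_{v,l}/(1-p)$, $l\ne k$. Condition on all of these.

Each $\ell(\theta,z)$ is now proportional to $p^N(1-p)^{N'}$, with $N\ge0$ and $N'\le n$. So $\ell(\theta,z)/(1-p)^n$ is nondecreasing in $p$. The same holds for $\Psi/(1-p)^n$, which is a minimum of nondecreasing functions. Under $\mu$, the variable $p$ is therefore stochastically larger than $\mathrm{Beta}(a,b)$, where $b=A_v-a+n\ge1$.

Using $\Gamma(a+b)/\Gamma(b)\le(a+b)^a$ and $\Gamma(a+1)\ge(a/\mathrm e)^a$, we find

$$\mu(p<\varepsilon_n)\le\frac{\varepsilon_n^a\,\Gamma(a+b)}{\Gamma(a+1)\Gamma(b)}\le\Big(\frac{\mathrm e\,\varepsilon_n(n+A)}a\Big)^a\le\frac1{2K^{r+1}}.$$

A union bound over the $K^{r+1}$ entries proves (2.11).

*Step 4: comparison.* Norms are again those of $L^2(g)$. By Jensen's inequality and (2.10),

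$$\|u\|^2-\|Tu\|^2\ge\int\kappa(p_{\min})\operatorname{Var}_\theta(u)\,\pi(\mathrm d\theta\mid y). \tag{2.12}$$

With (2.11) and (2.2), this gives

$$\|u\|^2-\|Tu\|^2\ge2\lambda_n\langle u,(I-T_0)u\rangle. \tag{2.13}$$

Hence $\rho^2\le1-2\lambda_n\gamma$, and $\rho\le1-\lambda_n\gamma$. Conversely, $S_\theta$ is a contraction that preserves means and constants, so

$$\langle u,(I-T)u\rangle=\int\mathbb E_\theta[u\,(I-S_\theta)u]\,\pi(\mathrm d\theta\mid y)\le2\langle u,(I-T_0)u\rangle.$$

Taking for $u$ the minimizer that defines $\gamma$, we get $\rho\ge\langle u,Tu\rangle\ge1-2\gamma$.

(ii) The function $\bar h$ is finite because $g>0$, and

$$\big|\mathbb E^{\pi^{m+1}}[h]-\mathbb E^\pi[h\mid y]\big|=\big|\langle g^0/g-1,T^m\bar h\rangle\big|\le\chi\operatorname{Var}_g(T^m\bar h)^{1/2}. \tag{2.14}$$

This proves the second claim. The supremum over $|h|\le1$ gives (2.4).

(iii) Condition on an event determined by $\theta^{(1)},\dots,\theta^{(t)}$. The labels still evolve by $T$ from time $t$ on. So the conditional and unconditional laws of $z^{(t+m-1)}$ are both within $\chi_*\rho^{m-1}$ of $g$ in $L^1$. Given the history up to time $t+m-1$, the probability of an event determined by $(\theta^{(s)})_{s\ge t+m}$ is a $[0,1]$-valued function of $z^{(t+m-1)}$. Its expectations under the two laws differ by at most $\chi_*\rho^{m-1}$.

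(iv) If $|u|\le1$, then $|Tu|\le1$, and (2.12) gives

$$\operatorname{Var}_g(Tu)\le(1-\kappa(\varepsilon)\gamma)\operatorname{Var}_g(u)+\kappa(\varepsilon)\,\pi(p_{\min}<\varepsilon\mid y).$$

Iterate this inequality and use (2.14). □

For $r=1$, parts (i)–(iii) contain Theorem 1 of Robert, Celeux and Diebolt (1993). Part (iv) shows that, up to an error governed by the posterior mass of small transition probabilities, $n^{2r}$ can be replaced by a factor independent of $n$.

Because (2.13) holds for each function separately, it also controls the variance in the central limit theorem. For the stationary single-site sampler, let

$$\sigma_h^2=\operatorname{Var}^\pi(h)+2\sum_{t\ge1}\operatorname{Cov}\big(h(\theta^{(0)}),h(\theta^{(t)})\big),$$

and let $\sigma_{h,0}^2$ be the same quantity for data augmentation.

**Corollary 2.** *If $\mathbb E^\pi[h^2\mid y]<\infty$, then $\sigma_h^2\le\lambda_n^{-1}\sigma_{h,0}^2$.*

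**Proof.** Centre $h$. The covariance at lag $t\ge1$ is $\langle\bar h,T^{t-1}\bar h\rangle$. Thus $\sigma_h^2=\operatorname{Var}^\pi(h)+2\langle\bar h,u\rangle$ with $u=(I-T)^{-1}\bar h$, and the same formula with $T_0$ gives $\sigma_{h,0}^2$. By (2.13),

$$\langle\bar h,u\rangle=\langle(I-T)u,u\rangle\ge\tfrac12(\|u\|^2-\|Tu\|^2)\ge\lambda_n\langle u,(I-T_0)u\rangle.$$

The Cauchy–Schwarz inequality gives $\langle\bar h,u\rangle^2\le\langle\bar h,(I-T_0)^{-1}\bar h\rangle\,\langle u,(I-T_0)u\rangle$. Hence $\langle\bar h,u\rangle\le\lambda_n^{-1}\langle\bar h,(I-T_0)^{-1}\bar h\rangle$. The result follows, since $\lambda_n\le1$. □

For observations in a finite alphabet, standard arguments replace $\gamma$ by a property of the marginal posterior, whose dimension does not grow with $n$. Give the $K$ emission vectors independent Dirichlet priors. Parametrize every probability vector by its log-odds against its last entry. Let $\Lambda$ be the least constant such that $\operatorname{Var}^\pi(h)\le\Lambda\,\mathbb E^\pi[|\nabla h|^2\mid y]$ for all smooth bounded $h$.

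**Corollary 3.** *In this finite-alphabet model, there are $c,C>0$, independent of $n$ and $y$, such that*

$$c\Lambda\le(1-\rho)^{-1}\le Cn^{2r}(1+n^2\Lambda),\qquad\chi_*\le\mathrm e^{Cn}.$$

*In particular, $(1-\rho)^{-1}$ is polynomially bounded in $n$ if and only if $\Lambda$ is.*

**Proof.** We have $\nabla\mathbb E_\theta[u]=\operatorname{Cov}_\theta(u,\nabla\log\ell)$ and $|\nabla\log\ell|\le4n$. So $|\nabla\mathbb E_\theta[u]|^2\le16n^2\operatorname{Var}_\theta(u)$. The decomposition of $\operatorname{Var}_g(u)$ given $\theta$, together with (2.2), yields $1/\gamma\le1+16n^2\Lambda$.

Given $z$, the log-odds are differences of logarithms of independent Gamma variables whose shapes are bounded below. These logarithms have log-concave laws with bounded variances. A log-concave law on the line has Poincaré constant at most twelve times its variance (Bobkov, 1999). By tensorization, $\operatorname{Var}(h\mid y,z)\le C\,\mathbb E[|\nabla h|^2\mid y,z]$. The maximal correlation interpretation of $\gamma$ gives $\gamma\operatorname{Var}^\pi(h)\le\mathbb E_g\operatorname{Var}(h\mid y,z)$, so $\Lambda\le C/\gamma$. Now apply (2.3).

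Finally, restrict the prior integral to parameters whose probabilities all exceed a fixed small number. This shows that $g(z)\ge P(y,z)\ge\mathrm e^{-Cn}$. □

It remains to see whether the factor $n^{2r}$ is needed. Put $t_n=n^2$ if $r=1$, and $t_n=n^{2r}/\log n$ if $r\ge2$.

**Theorem 4.** *Suppose that $r=1$ and $K\ge2$, or that $r\ge2$ and $K\ge3$. Fix any Dirichlet parameters, and take emissions $\mathscr N(\xi_k,1)$. There is $c>0$ such that, for every large $n$, one can choose a sample, conjugate normal priors on the $\xi_k$'s and an initial law, all depending on $n$, for which $\gamma\ge c$, $\chi\le1/c$ and*

$$\|\pi^{m+1}-\pi(\cdot\mid y)\|_1\ge c\qquad\text{for all }m\le ct_n. \tag{2.15}$$

*Consequently, $1-\rho=O(\gamma/t_n)$ for these models.*

**Proof.** The last assertion follows from (2.15) and (2.4). Below, $c$ and $C$ denote positive constants independent of $n$, which may change from line to line.

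*Reduction.* Take independent priors $\xi_k\sim\mathscr N(kb,\tau^2)$. Call site $i$ *pinned to $k$* if $y_i=kb$, and *free with weight $w$* if $y_i=3b/2+(\log w)/b$. For fixed $n$, let $\tau\to0$ and then $b\to\infty$.

In the limit we obtain a reduced model. Pinned sites carry their label, and free sites take the values 1 and 2 with emission weights $1$ and $w$. By bounded convergence, $g$, $T$ and $T_0$ converge entrywise. The limiting kernels enter the reduced state space in one step, so the limit of $T_0$ has only zero eigenvalues besides those of the reduced kernel. Hence $\gamma$ converges. So does $\chi$, for an initial law on the reduced space.

The law of $\boldsymbol P$ given $z$ does not involve $b$ or $\tau$, and (2.15) concerns finitely many $m$. It therefore suffices to work in the reduced model, with test functions of $\boldsymbol P$.

*A criterion for $\gamma$.* We use the following case of the argument of Hairer and Mattingly (2011). Suppose that $W$ takes values in $\{0\}\cup[1,\infty)$, that $T_0W\le(1+W)/4$, and that the laws $T_0(z,\cdot)$ with $W(z)=0$ have a common component of mass $\eta$. Then

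$$\gamma\ge\eta/8. \tag{2.16}$$

To see this, give distinct states $z,z'$ the distance $1+\eta s$, where $s=W(z)+W(z')$. If $s=0$, a maximal coupling has expected distance at most $1-\eta+\eta/2$ after one step. If $s\ge1$, any coupling has expected distance at most $1+3\eta s/4$. In both cases the distance contracts by the factor $1-\eta/8$. Applying this to the Lipschitz constant of a nonconstant eigenfunction proves (2.16).

*The case $r=1$.* Pin the first $n_0=\lfloor n/3\rfloor$ sites to 1. Let the next $L=\lfloor\delta n\rfloor$ sites be free with weight 1, and pin the rest to 2. Here $\delta\le1/3$ is a small constant, and only constants written $C_\delta$ depend on it. Let $R\ge1$ count the transitions from 1 to 2, and let $N$ count the free sites equal to 1. Put $W=(R-1)^2$ and $q=2-p_{1,1}-p_{2,2}$.

Every $z$ contains at least $n/4$ transitions $1\to1$ and at least $n/4$ transitions $2\to2$. The Beta moments therefore give $\mathbb E[q^2\mid z]\le C(1+W)/n^2$.

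Consider the free sites together with their two pinned neighbours. Given $\boldsymbol P$, the sequences with $j$ ones, $j'=L+2-j$ twos and $R=s$ have total weight

$$\binom{j-1}{s-1}\binom{j'-1}{s-1}p_{1,1}^{j-s}\,p_{2,2}^{j'-s}\,p_{1,2}^s\,p_{2,1}^{s-1}.$$

When $q\le1/2$, comparing $s+1$ with $s$ gives $s^2P(R=s+1\mid\boldsymbol P)\le L^2q^2P(R=s\mid\boldsymbol P)$. Summing over $s$, we get $\mathbb E[W\mid\boldsymbol P]\le L^2q^2$. This also holds when $q>1/2$, because $W\le L^2/4$. Thus $T_0W\le C\delta^2(1+W)$. For small $\delta$, the drift condition holds, and under the posterior

$$\mathbb EW\le C\delta^2,\qquad\mathbb Eq^2\le C/n^2. \tag{2.17}$$

On $\{R=1\}$, the transition counts are fixed except for the two diagonal ones, which lie in $[n/4,n]$. The conditional density of $\boldsymbol P$ is at least $c$ times the density obtained by raising both counts to $n$. Indeed, $p^j\ge p^n$ for $j\le n$, and the Dirichlet normalizing constants are comparable. So $\gamma\ge c$ by (2.16).

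We next show that $N$ moves slowly under $T$. Let $x_i$ and $x_i'$ indicate that site $i$ equals 1 before and after a sweep. When a free site is updated, the conditional mean of $x_i'$ is $(x'_{i-1}+x_{i+1})/2+e_i$, where

$$|e_i|\le q\,\mathbb I_{\{x'_{i-1}\ne x_{i+1}\}}+4q^2.$$

Indeed, between unequal neighbours this mean is $p_{1,1}/(p_{1,1}+p_{2,2})$. Between two neighbours equal to $k$, the other label has probability $p_{1,2}p_{2,1}/(p_{k,k}^2+p_{1,2}p_{2,1})$. Summing over the free sites gives

$$TN-N=\mathbb E\Big[1-x_{n_0+1}-x'_{n_0+L}+2\sum_ie_i\Bigm|z\Big].$$

In stationarity, $\boldsymbol P$ and the current labels follow the posterior at every stage of the sweep. Hence $\sum_i\mathbb E|e_i|\le4\mathbb E[Rq]+4L\,\mathbb Eq^2\le C/n$, by (2.17).

For the boundary terms, let $B=(p_{k,l})_{k,l\le2}$ and suppose that $q\le1$. Then $\det B\ge1-q\ge0$, so $B$ is diagonally similar to a symmetric matrix with eigenvalues in $[0,1]$. In particular, $(B^s)_{2,2}$ is nonincreasing in $s$. Therefore

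$$P(z_{n_0+1}=2\mid\boldsymbol P)=\frac{(B^L)_{2,2}}{\sum_{s=0}^Lp_{1,1}^s(B^{L-s})_{2,2}}\le\Big(\sum_{s=0}^Lp_{1,1}^s\Big)^{-1}\le q+\frac1L.$$

The bound $q+1/L$ is trivial for $q>1$. It holds in the same way for $P(z_{n_0+L}=1\mid\boldsymbol P)$. We conclude that

$$\mathbb E_g|TN-N|\le C_\delta/n. \tag{2.18}$$

The sequences with $R=1$ are indexed by $N=0,\dots,L$, and consecutive ones have posterior ratio $1+O(1/n)$. By (2.17), each has probability at least $c/L$. For a small constant $\zeta$, let $g^0$ be $g$ conditioned on $\{R=1,\ N\le\zeta L\}$. The law of $z^{(m)}$ is then at most $(C/\zeta)g$ for every $m$. In particular, $\chi$ is bounded. By (2.18), $\mathbb EN(z^{(m)})\le2\zeta L$ whenever $m\le\zeta^2n^2/C_\delta$.

Take $h=p_{1,1}^n$. Then

$$\bar h(z)=\prod_{s=0}^{n-1}\Big(1-\frac{A_1-\alpha_{1,1}+R}{A_1+n_0+N+s}\Big)\le\Phi(N),$$

where $\Phi(N)$ is the same product with $R=1$. We have $c\le\Phi\le1$. The ratio $\Phi(N+1)/\Phi(N)$ telescopes, which gives $c/n\le\Phi(N+1)-\Phi(N)\le C/n$. For the values of $m$ above, it follows that

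$$\mathbb E^{\pi^{m+1}}[h]\le\Phi(0)+C\zeta\delta,\qquad\mathbb E^\pi[h\mid y]\ge\mathbb E_g[\Phi(N)\mathbb I_{\{R=1\}}]\ge\Phi(0)+c\delta-C\delta^2.$$

Taking $\delta$ and $\zeta$ small proves (2.15).

*The case $r\ge2$.* Let $U$ be the concatenation of the words $v3$, where $v$ runs through $\{1,2\}^r\cup\{1^{r+1},2^{r+1}\}$. Use the pattern

$$1^r\,3\ \underbrace{U\cdots U}_{n'\text{ copies}}\ 1^r\ \underbrace{*\cdots*}_{L}\ 1^r\ 3\cdots3,\qquad L=\lceil2r\log_2n\rceil.$$

The stars are free sites with weight 2, and all other sites are pinned. We take $n'$ as large as possible, so that it is of order $n$.

A *window* is a block of $r+1$ consecutive sites. Call it *mixed* if its set of labels is exactly $\{1,2\}$. Let $J(z)$ count the mixed windows, and let $F(z)$ count the free sites equal to 2. Let $\mathbf 1$ and $\mathbf 2$ be the sequences with $F=0$ and $F=L$.

No fully pinned window is mixed. Among the fully pinned windows, each nonconstant context in $\{1,2\}^r$ occurs $n'$ times. For $k=1,2$, the context $k^r$ occurs $3n'+O(1)$ times and is followed by $k$ exactly $n'$ times.

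Integrating out $\boldsymbol P$ shows that $g(z)$ is proportional to $2^F$ times the product of the successive Dirichlet predictive probabilities of the remaining $L+r$ windows. Such a probability equals $\frac13+O(L/n)$ for a constant window. It lies between $c/n$ and $CJ/n$ for a mixed one. Since $L^2/n\to0$,

$$2^F(c/n)^J\le\frac{g(z)}{g(\mathbf 1)}\le2^F(CJ/n)^J\qquad(z\ne\mathbf 1). \tag{2.19}$$

Call a pair of neighbours with labels 1 and 2, in either order, a *wall*. Each wall lies in $r$ consecutive windows, and there are at most $J$ walls. So at most $(L+2)^j$ sequences have $J=j$. If the extreme walls are at distance greater than $r$, they account for $2r$ windows, and any intermediate wall adds another. Apart from $\mathbf 1$, the sequences with $J\le2r$ are therefore of two kinds. There are $O(L)$ of them with $F<r$ and $J\ge1$. The others have a single run of twos, of some length $s\ge r$; there are $L-s+1$ such sequences, each with $J=2r$.

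As $n^{2r}\le2^L\le2n^{2r}$, these counts give, for any fixed $C$,

$$\sum_{z:\,J>2r}(CL/n)^J=o(n^{-2r}),\qquad\sum_{z:\,J\le2r}2^F(C/n)^J=O(1). \tag{2.20}$$

With (2.19), they also give

$$g(\mathbf 1)\ge c,\qquad g(\mathbf 2)\ge c,\qquad g(0<F<r)=o(1),\qquad g(F=r)\le CLn^{-2r}. \tag{2.21}$$

To bound $\gamma$, draw $\boldsymbol P$ given any $z$. By the Chebyshev and Markov inequalities, the following holds with probability at least $7/8-o(1)$, uniformly in $z$. Both $p_{1^r,1}$ and $p_{2^r,2}$ are within $n^{-1/3}$ of $1/3$, and every mixed window has transition probability at most $C(1+J(z))/n$. On this event,

$$\frac{g(z'\mid y,\boldsymbol P)}{g(\mathbf 1\mid y,\boldsymbol P)}\le2^{F(z')}\Big(\frac{C(1+J(z))}n\Big)^{J(z')}.$$

By (2.20), for large $n$ we have $T_0(z,\{J>2r\})\le1/4$ for all $z$, and $T_0(z,\mathbf 1)\ge c$ when $J(z)\le2r$. Then (2.16), with $W=\mathbb I_{\{J>2r\}}$, gives $\gamma\ge c$.

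Start the single-site sampler at $\mathbf 1$, so that $\chi$ is bounded. Each update changes $F$ by at most one. In stationarity, the update at a free site $i$ raises $F$ from $r-1$ to $r$ with probability at most $g(F=r,\ z_i=2)$. These bounds sum to $r\,g(F=r)$ over a sweep. Conditioning on the start multiplies probabilities by at most $1/g(\mathbf 1)$. Hence (2.21) yields

$$P(z^{(m)}\ne\mathbf 1)\le o(1)+CmLn^{-2r}. \tag{2.22}$$

Finally, take $h=(1-p_{1^r,2})^n$. Put $a=\alpha_{1^r,2}$ and $\omega=3n'/(3n'+n)$, which stays away from 0 and 1. The sequence $\mathbf 1$ contains no window $1^r2$, and every other sequence contains at least one. In all cases the context $1^r$ occurs $3n'+O(L)$ times. The Beta moment formula thus gives $\bar h(\mathbf 1)=\omega^a+o(1)$, and $\bar h(z)\le\omega^{a+1}+o(1)$ uniformly in $z\ne\mathbf 1$. By (2.21) and (2.22),

$$\mathbb E^\pi[h\mid y]\le\omega^a-c,\qquad\mathbb E^{\pi^{m+1}}[h]\ge\omega^a-o(1)-CmLn^{-2r}.$$

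This proves (2.15). □

## 3. Conclusion

Under Dirichlet priors and for positive emission densities, avoiding the forward–backward recursion costs at most a factor of order $n^{2r}$, both in the $L^2$ contraction gap and in asymptotic variance. For the first-order sampler of Robert, Celeux and Diebolt (1993), the worst ratio of the two gaps, over samples and emission priors, is exactly of order $n^2$. For $r\ge2$ and $K\ge3$ the exponent is $2r$, but a factor $\log n$ separates our bounds. For $r\ge2$ and $K=2$ we have proved only the upper bound on the loss. None of this implies that either sampler is always fast. For finite alphabets, Corollary 3 shows that a superpolynomially small gap can only come from the marginal posterior of $\theta$, in which case data augmentation is slow as well.
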